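\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Luka}{\L{}ukasiewicz}

\title{Identifying Deep Integer ReLU Networks by Symmetries of Bounded Order\\ Costs Exactly One Extra Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{\textit{Abstract}}
Zhang and B\"olcskei showed that equivalent integer ReLU networks on the unit cube are related by the finitely many axioms of many-valued (MV) logic, through intermediate formulae of unrestricted depth. We prove that neither these axioms nor any other finite set of identities can do this without increasing the depth. Define the order of an identity, valid on a box, as the number of its variables that occur inside two nested ReLUs. For every $L\ge2$ and every $k$, we construct integer networks with $L$ hidden layers, the same architecture, and the same input--output map that cannot be connected by identities of order at most $k$ through integer networks with at most $L$ hidden layers, however wide. The same holds when the intermediate weights range over any fixed proper subring of $\Q$, such as the dyadic numbers of computer arithmetic. The bound is sharp, since with one more hidden layer three identities of order at most one, together with linear rearrangements, connect all equivalent networks. The obstruction is a moment modulo a prime, summed over the nodes of the last hidden layer. It is preserved by all identities of order at most $k$, but is not determined by the function the network realizes.

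\section{Introduction}\label{sec:intro}

\subsection{Background and problem formulation}

A set of symmetries identifies a class of neural networks if it connects any two networks in the class that realize the same function. For $\tanh$ networks, symmetries confined to one hidden layer suffice \cite{VB}. For the ReLU $\rho(x)=\max\{0,x\}$, the case of one hidden layer is understood \cite{PTS,Ram}, but deeper networks have further symmetries \cite{VB,GLR}. Gegenfurtner, Grillo, and Mont\'ufar \cite{GGM} classify these for generic bottleneck networks with two hidden layers. They also construct non-identifiable networks in which every pair of consecutive layers is identifiable.

Zhang and B\"olcskei \cite{ZB} treat all depths at once. They extract a \Luka{} formula from each non-degenerate integer network realizing a map $[0,1]^n\to[0,1]$, and conclude from Chang's completeness theorem that the formulae of equivalent networks are interderivable by the MV axioms. Each axiom is a ReLU identity in at most three variables. The intermediate objects of a derivation, however, are substitution graphs carrying formulae of arbitrary nesting depth. The natural strengthening would be a chain of networks, none deeper than the two given ones, with consecutive members related by one axiom. We ask whether this is possible, with the MV axioms or with any others.

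To cover all ways of applying an identity to a network, we represent networks by terms. Throughout, $R$ is a subring of $\Q$ containing $1$.

\begin{defn}[Terms]
Every variable is an \emph{$R$-term}. If $t,t_1,\dots,t_r$ are $R$-terms, $r\ge0$, and $c_0,\dots,c_r\in R$, then $\rho(t)$ and $c_0+\sum_ic_it_i$ are $R$-terms. The \emph{depth} of a term is the largest number of nested occurrences of $\rho$ in it.
\end{defn}

We identify a network with the term obtained by unfolding it. Depth thus counts hidden layers, and is one less than the depth in \cite{ZB}. Conversely, a term of depth $L$ is a network with $L$ hidden layers and skip connections.

\begin{defn}[Symmetries and their order]
A \emph{symmetry} is an identity $\alpha=\beta$ between $R$-terms, in variables $s_1,\dots,s_q$, that holds on a \emph{box} $B\subseteq\R^q$, that is, on a product of closed, possibly unbounded intervals with non-empty interior. A variable is \emph{deep} if it occurs inside at least two $\rho$'s in $\alpha$ or in $\beta$. The \emph{order} of the symmetry is its number of deep variables.
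\end{defn}

\begin{defn}[Derivation]
A \emph{step} over $X=[0,1]^n$ replaces one occurrence of a subterm $\alpha(T_1,\dots,T_q)$ by $\beta(T_1,\dots,T_q)$. Here $\alpha=\beta$ is a symmetry on $B$, and $T=(T_1,\dots,T_q)$ is a tuple of terms with $T(X)\subseteq B$. We write $t\sim_{R,k,L}t'$ if finitely many steps by symmetries of order at most $k$ lead from $t$ to $t'$ through $R$-terms of depth at most $L$.
\end{defn}

Order $0$ already includes all \emph{linear rearrangements}, by which we mean symmetries without $\rho$. It also includes all permutation, scaling, and affine symmetries \cite{VB}, and the removal of any node that is never active. The MV axioms, in the form of \cite[App.~A]{ZB}, have order at most $3$. Order $k$ includes every valid identity in $k$ variables, whatever its size and depth. We do not bound the length of a derivation or the width of its members.

\subsection{Why symmetries of bounded order are insufficient}\label{sec:why}

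Let $\kappa_j=\rho(x_j+y)-\rho(x_j)$. Since $\rho$ is nondecreasing, $\kappa_j\ge0$ for $y\ge0$ and $\kappa_j\le0$ for $y\le0$. Hence
\begin{equation}\label{eq:small}
\rho(\kappa_1+\kappa_2)=\rho(\kappa_1)+\rho(\kappa_2).
\end{equation}
The two sides realize the same function, so a quantity that separates them must depend on how the function is distributed over the nodes. We raise the output of each last-layer node to a power $N$, integrate it in an algebraic sense, and add the results modulo a prime $p$. If $N\equiv1\pmod{p-1}$, Fermat's little theorem makes this sum insensitive to the rescaling of a node. If $N$ is not a power of $p$, mixed terms survive in $(\kappa_1+\kappa_2)^N$. Example~\ref{ex:small} shows that $p=2$ and $N=6$ separate the two sides of \eqref{eq:small}.

The use of primes comes from depth lower bounds. Haase, Hertrich, and Loho \cite{HHL} proved that the maximum of $n$ numbers requires logarithmic depth over $\Z$, by tracking the parity of volumes of Newton polytopes. Averkov, Hojny, and Merkert \cite{AHM} extended the argument to other primes and to fractional weights; see also \cite{Cheng} for arithmetic obstructions at two hidden layers. Over $\Q$, two hidden layers always suffice \cite{BHRSY,Zim}. These results concern which functions can be realized. The volume invariants of \cite{HHL,AHM} depend only on the realized function and cannot distinguish equivalent networks. The negative results on identification in \cite{VB,GGM,ZB}, in turn, concern symmetries confined to one hidden layer, which have order $0$.

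\subsection{Identification costs exactly one layer}

Write $\Z_{(p)}$ for the ring of rationals with denominator prime to $p$. Following \cite{ZB}, a network is \emph{non-degenerate} if no two nodes of a layer have the same local map, and each hidden node has a nonzero outgoing weight, is positive somewhere on $X$, and vanishes somewhere on $X$. Our main result is the following.

\begin{theorem}\label{thm:lower}
Let $L,b\ge2$. There are $\frac12\binom{2b}{b}$ non-degenerate ReLU networks with $L$ hidden layers, $O(b^{L-1})$ nodes, and weights and biases in $\{-1,0,1\}$, with the following properties.
\begin{enumerate}
\item[(a)] They have the same architecture, realize the same function $[0,1]^n\to[0,1]$, and differ only in the incoming weights of two nodes of the last hidden layer.
\item[(b)] If $k\ge1$ and $p$ is a prime with $5kL(p-1)\le b$, then no two of them are related by $\sim_{\Z_{(p)},k,L}$.
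\end{enumerate}
\end{theorem}

\begin{proof}
The networks are constructed, and (a) is verified, in Section~\ref{sec:networks}. Part (b) takes three steps.
\begin{enumerate}
\item[(i)] \emph{Localization.} Differentiate a derivation at the center of the cube and restrict it to a subspace. The result is a derivation between bias-free terms, of no greater order or depth (Lemma~\ref{lem:local}).
\item[(ii)] \emph{Invariance.} A polynomial $\Psi$ over $\F_p$, attached to each bias-free term, is constant along every such derivation of order at most $k$ and depth at most $L$ (Proposition~\ref{prop:inv}).
\item[(iii)] \emph{Separation.} For any two of the networks, the subspace can be chosen so that their values of $\Psi$ differ (Proposition~\ref{prop:sep}).\qedhere
\end{enumerate}
\end{proof}

Every proper subring of $\Q$ lies in some $\Z_{(p)}$, so we obtain the following.

\begin{cor}\label{cor:main}
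Let $R\ne\Q$ and $L\ge2$. No set of symmetries of bounded order connects all equivalent non-degenerate integer networks with $L$ hidden layers through $R$-terms of depth at most $L$. In particular, no finite set does, even together with all single-layer symmetries.
\end{cor}

The corollary covers $R=\Z$, the setting of the main theorem of \cite{ZB}, and $R=\Z[1/2]$, which contains all binary floating-point numbers. The restriction $L\ge2$ is necessary, because an identity between terms of depth one is itself a symmetry of order $0$.

One additional layer removes the obstruction. Consider the symmetries
\begin{align}
\rho(s)-\rho(-s)&=s, && s\in\R,\tag{S1}\\
\rho(-s)&=0, && s\ge0,\tag{S2}\\
\rho(s)+\rho\bigl(s-\rho(z)-\rho(-z)\bigr)&=\rho\bigl(s-\rho(z)\bigr)+\rho\bigl(s-\rho(-z)\bigr), && s,z\in\R,\tag{S3}
\end{align}
of orders $0$, $0$, and $1$. The third holds because one of $\rho(z)$ and $\rho(-z)$ vanishes.

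\begin{theorem}\label{thm:upper}
Let $L\ge1$. Any two $R$-terms of depth at most $L$ that agree on $[0,1]^n$ are connected by linear rearrangements and \textup{(S1)--(S3)} through $R$-terms of depth at most $L+1$. Moreover, \textup{(S2)} is needed only when $s$ is a combination, with nonnegative coefficients, of $1$, the terms $x_i$ and $1-x_i$ for the inputs $x_i$, and terms $\rho(h)$.
\end{theorem}

The lower bound therefore holds even if side conditions may be decided semantically, whereas the upper bound uses only side conditions that can be read off the signs of the coefficients.

\paragraph{Paper organization.}
Section~\ref{sec:construction} constructs the networks and carries out step~(i). Sections~\ref{sec:invariant} and~\ref{sec:separation} contain steps~(ii) and~(iii). Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}.

\section{The networks and their localization}\label{sec:construction}

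\subsection{Increments of monotone trees}\label{sec:networks}

Given a rooted tree with a variable $x_v$ at each vertex, set
\begin{equation}\label{eq:tree}
u_v=\rho\Bigl(x_v+\sum_{v'\text{ child of }v}u_{v'}\Bigr).
\end{equation}
We call the function at the root the \emph{tree function}. It is nondecreasing in each variable.

Take $2b$ disjoint complete $b$-ary trees with $L-1$ levels, called \emph{blocks}, and mark one leaf $*_j$ in block $j$. For $L=2$ each block is a single vertex. Let $u_j$ be the tree function of block $j$, and let $\tilde u_j$ be obtained from it by replacing $x_{*_j}$ with $x_{*_j}+y$. For $A\subseteq\{1,\dots,2b\}$ put
\[
\kappa_j=\tilde u_j-u_j,\qquad K_A=\sum_{j\in A}\kappa_j,\qquad K=K_A+K_{A^c}.
\]
All $\kappa_j$ are nonnegative for $y\ge0$ and nonpositive for $y\le0$. Therefore
\begin{equation}\label{eq:split}
\rho(K_A)+\rho(K_{A^c})=\rho(K).
\end{equation}

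The inputs of our networks are $\xi_0$, $\eta$, and one $\xi_v$ per vertex, all in $[0,1]$. We set $x_v=\xi_v-\xi_0$ and $y=\xi_0-\eta$. For each $A$ with $|A|=b$ and $1\in A$, the network $\gN_A$ computes
\begin{equation}\label{eq:net}
\rho(\xi_0)+\rho(K_A)+\rho(K_{A^c})-\rho(K+\xi_0-1).
\end{equation}
The $i$-th level of each block, counted from the leaves, is placed in hidden layer $i$. Each vertex on the path from $*_j$ to the root receives two nodes, one for $u_j$ and one for $\tilde u_j$. An input $\xi$ that is needed later is passed on by nodes $\rho(\xi)$ for as long as it is needed. The four nodes in \eqref{eq:net} form hidden layer $L$. This gives a layered network with $O(b^{L-1})$ nodes and all parameters in $\{-1,0,1\}$.

By \eqref{eq:split}, every $\gN_A$ realizes $\min\{1,\xi_0+\rho(K)\}$, which lies in $[0,1]$. All hidden nodes vanish at the origin. All are positive when $\xi_0=\frac12$, $\eta=0$, and $\xi_v=1$ for every $v$, since then $x_v=y=\kappa_j=\frac12$. Distinct nodes of a layer have distinct nonzero vectors of incoming weights, and each has a nonzero outgoing weight. Thus $\gN_A$ is non-degenerate, and Theorem~\ref{thm:lower}(a) holds.

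\subsection{Localizing a derivation}

Call a term \emph{homogeneous} if all its constants $c_0$ are zero. A \emph{homogeneous step} is defined like a step, with the following changes: all terms are homogeneous, $X$ is replaced by $\R^m$, and each factor of $B$ is $\R$, $[0,\infty)$, or $(-\infty,0]$.

For a term $t$ and a point $\tau$, define a homogeneous term $t^\tau$ recursively. Variables are unchanged, and
\[
\Bigl(c_0+\sum_ic_it_i\Bigr)^\tau=\sum_ic_it_i^\tau,\qquad
\rho(t)^\tau=\begin{cases}t^\tau,&t(\tau)>0,\\ \rho(t^\tau),&t(\tau)=0,\\ 0,&t(\tau)<0.\end{cases}
\]
By induction on $t$, for each $x$ and all sufficiently small $\epsilon>0$,
\begin{equation}\label{eq:deriv}
t(\tau+\epsilon x)=t(\tau)+\epsilon\,t^\tau(x).
\end{equation}
Let $o=(\frac12,\dots,\frac12)$. For an integer linear map $\iota:\R^m\to\R^n$, write $t^o\circ\iota$ for the term obtained by substituting the coordinates of $\iota$ into $t^o$. Its depth is at most that of $t$.

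\begin{lem}\label{lem:local}
If a step of order at most $k$ leads from $t$ to $t'$, then $t^o\circ\iota$ and $t'^o\circ\iota$ are equal or related by a homogeneous step of order at most $k$.
\end{lem}

\begin{proof}
Suppose the step replaces $\alpha(T)$ by $\beta(T)$, and let $\tau=T(o)\in B$. The value at $o$ of every enclosing subterm is unchanged. If some enclosing $\rho$ has a negative argument at $o$, the occurrence is erased and $t^o=t'^o$. Otherwise $t'^o$ arises from $t^o$ by replacing $\alpha(T)^o=\alpha^\tau(T^o)$ with $\beta(T)^o=\beta^\tau(T^o)$.

The tangent cone $C$ of $B$ at $\tau$ is a product of lines and half-lines. By \eqref{eq:deriv}, $\alpha^\tau=\beta^\tau$ on $C$. Since $o$ is interior to $X$ and $T(X)\subseteq B$, \eqref{eq:deriv} also gives $T^o(\R^n)\subseteq C$. A deep variable of $\alpha^\tau=\beta^\tau$ is a deep variable of $\alpha=\beta$. Substituting $\iota$ completes the proof.
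\end{proof}

\section{An invariant of derivations}\label{sec:invariant}

In this section and the next, we fix $L\ge2$, $k\ge1$, and a prime $p$, and take $R=\Z_{(p)}$.

\subsection{Piecewise polynomials}

Let $\gP_m$ be the graded ring of continuous functions on $\R^m$ that agree, on each maximal cone of some complete rational fan, with a polynomial in $R[x]=R[x_1,\dots,x_m]$. Homogeneous terms realize elements of degree one. We write $\equiv$ for congruence modulo $p\gP_m$. An element is congruent to zero exactly when all its polynomial pieces are divisible by $p$.

Every complete rational fan has a \emph{unimodular} refinement. In such a fan each maximal cone $\sigma$ is given by inequalities $H_1,\dots,H_m\ge0$, where the $H_i$ form a basis of the integer linear forms. Put $\pi_\sigma=H_1\cdots H_m$. If $g\in\gP_m$ has pieces $g_\sigma$ on a unimodular fan, define
\[
\int g=\sum_\sigma\frac{g_\sigma}{\pi_\sigma}.
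\]
This is the localization sum studied by Brion \cite{Brion}. We use two known facts, proved over $\Z$ in \cite[Props.~1.1 and~2.5, and Sec.~3]{KP}. They extend to $R$ by clearing denominators.

\begin{lem}[\cite{Brion,KP}]\label{lem:known}
\textup{(a)} The sum $\int g$ does not depend on the fan and lies in $R[x]$. If $g$ is homogeneous of degree $r$, then $\int g$ is homogeneous of degree $r-m$, and is zero for $r<m$.
\textup{(b)} As an $R[x]$-module, $\gP_m$ is generated by homogeneous elements of degree at most $m$.
\end{lem}

The following rules come directly from the definition.
\begin{enumerate}
\item[(I1)] The map $\int$ is $R[x]$-linear. In particular, it respects congruences.
\item[(I2)] If $g$ and $g'$ are functions of disjoint sets of variables, then $\int gg'=\int g\cdot\int g'$, each factor being integrated over its own variables. In particular, the integral of a function that is independent of one of the variables is zero.
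\item[(I3)] For $U\in\mathrm{GL}_m(\Z)$, $\int(g\circ U)=(\int g)\circ U$.
\item[(I4)] If $h\in\gP_{m-1}$ has integer linear pieces and $r\ge1$, then $\int\rho(x_m+h)^r=\int'(x_m+h)^{r-1}$. Here $\int'$ integrates over $x_1,\dots,x_{m-1}$ and treats $x_m$ as a scalar.
\end{enumerate}
For (I2), use a product fan, and for (I3), the preimage of a fan. For (I4), take a unimodular fan on whose cones $h$ is linear. Over each maximal cone $\sigma$ lie two unimodular cones, with denominators $\pm\pi_\sigma\cdot(x_m+h_\sigma)$, and the integrand vanishes on the lower one.

\subsection{Powers of shallow networks}

For $g\in\gP_m$, write $\rk g\le r$ if $g$ is congruent to an $R[x]$-linear combination of homogeneous elements of degree at most $r$. Such a bound is preserved under linear combinations, and the bounds add under products. By Lemma~\ref{lem:known}(a),
\begin{equation}\label{eq:rankvanish}
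\rk g\le m-1\quad\Longrightarrow\quad\int g\equiv0.
\end{equation}
For $e\ge0$, put $D_0(e)=0$ and
\begin{equation}\label{eq:D}
D_\ell(e)=1+(p-1)\sum_{i=0}^{e-1}D_{\ell-1}(i)=\sum_{i=0}^{\ell-1}\binom ei(p-1)^i,\qquad \ell\ge1.
\end{equation}
The closed form follows by induction from $\sum_{j<e}\binom ji=\binom e{i+1}$. The next lemma is a version, for all powers $p^e$, of the divisibility argument of \cite{HHL,AHM}.

\begin{lem}\label{lem:rank}
If $f$ is realized by a homogeneous term of depth at most $\ell$, then $\rk f^{p^e}\le D_\ell(e)$ for all $e\ge0$.
\end{lem}

\begin{proof}
For $\ell=0$, the function $f^{p^e}$ is a polynomial. For $\ell\ge1$, write $f=f_0+\sum_jc_j\rho(h_j)$, with $f_0$ linear and $h_j$ of depth at most $\ell-1$. Then $f^{p^e}\equiv f_0^{p^e}+\sum_jc_j\rho(h_j)^{p^e}$. Moreover,
\[
\rho(h)^{p^e}=\rho(h)\,h^{p^e-1}=\rho(h)\prod_{i=0}^{e-1}\bigl(h^{p^i}\bigr)^{p-1}.
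\]
The induction hypothesis and \eqref{eq:D} give the bound.
\end{proof}

We now choose the exponent and the dimension. Let $E=5kL$. Let $e_1,\dots,e_d$ be the list that contains $E$ once and each of $L-1,\dots,E-1$ exactly $p-1$ times. Then
\begin{equation}\label{eq:d}
2\le d=1+(p-1)(E-L+1)\le(p-1)E.
\end{equation}
Set
\[
N=\sum_{j=1}^dp^{e_j}=2p^E-p^{L-1},\qquad m=1+\sum_{j=1}^dD_{L-1}(e_j).
\]
We have $N<p^{E+1}$ and $N\equiv1\pmod{p-1}$. The congruence implies
\begin{equation}\label{eq:fermat}
\mu^N\equiv\mu\pmod p\qquad\text{for all }\mu\in R.
\end{equation}

\begin{defn}[Moment]
For $g\in\gP_m$ of degree one, let $\psi(g)\in\F_p[x]$ be the reduction of $\int g^N$ modulo $p$.
\end{defn}

\begin{lem}\label{lem:vanish}
We have $\psi(g)=0$ in each of the following cases.
\begin{enumerate}
\item[(a)] The function $g$ is realized by a homogeneous term of depth at most $L-1$.
\item[(b)] We have $g=G(z_1,\dots,z_{k'})$, where $k'\le k$, $G\in\gP_{k'}$ has degree one, and each $z_j$ is realized by a homogeneous term of depth at most $L-2$.
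\end{enumerate}
\end{lem}

\begin{proof}
In case (a), $g^N=\prod_jg^{p^{e_j}}$. Lemma~\ref{lem:rank} gives $\rk g^N\le m-1$, so \eqref{eq:rankvanish} applies.

In case (b), apply Lemma~\ref{lem:known}(b) to $G^N$ and substitute the $z_j$. This writes $g^N$ as a sum of products $g'z_1^{a_1}\cdots z_{k'}^{a_{k'}}$, where $g'\in\gP_m$ is homogeneous of degree at most $k$ and $a_j\le N<p^{E+1}$. Expanding $a_j$ in base $p$ and using Lemma~\ref{lem:rank}, we get
\[
\rk z_j^{a_j}\le(p-1)\sum_{i=0}^ED_{L-2}(i)=D_{L-1}(E+1)-1.
\]
Hence $\rk g^N\le kD_{L-1}(E+1)$. It remains to show that this number is at most $m-1$.

Let $E+1-2k\le e\le E$ and $0\le i\le L-2$. Since $E-L\ge4kL$,
\[
\binom ei\Big/\binom{E+1}i=\prod_{j=0}^{i-1}\Bigl(1-\frac{E+1-e}{E+1-j}\Bigr)\ge\Bigl(1-\frac1{2L}\Bigr)^L\ge\frac12.
\]
By \eqref{eq:D}, $D_{L-1}(e)\ge\frac12D_{L-1}(E+1)$. All $2k$ of these values of $e$ occur in the list $e_1,\dots,e_d$. Thus $m-1\ge kD_{L-1}(E+1)$.
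\end{proof}

\subsection{Invariance under symmetries}

\begin{defn}[The invariant]
For homogeneous terms in $x_1,\dots,x_m$, define
\[
\Psi(x_i)=0,\qquad\Psi\Bigl(\sum_ic_it_i\Bigr)=\sum_ic_i\Psi(t_i),\qquad\Psi\bigl(\rho(t)\bigr)=\psi\bigl(\rho(t)\bigr),
\]
where $\psi$ is applied to the function realized by $\rho(t)$.
\end{defn}

Thus $\Psi$ is the weighted sum of the moments of the outermost nodes. By Lemma~\ref{lem:vanish}(a), it vanishes on all terms of depth at most $L-1$.

\begin{prop}\label{prop:inv}
A homogeneous step of order at most $k$ between terms of depth at most $L$ preserves $\Psi$.
\end{prop}

\begin{proof}
Let the step replace $\alpha(T)$ by $\beta(T)$, where $\alpha=\beta$ on $B$. If the occurrence lies inside a $\rho$, the functions of the outermost nodes are unchanged, and so is $\Psi$. Otherwise $\Psi$ changes by a multiple of $\Psi(\alpha(T))-\Psi(\beta(T))$, and we show that this difference is zero. Listing the outermost occurrences of $\rho$ in $\alpha$ and $\beta$, write
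\[
\alpha-\beta=\sum_j\lambda_js_j+\sum_ic_i\rho(F_i).
\]
The difference in question is then
\begin{equation}\label{eq:diff}
\sum_j\lambda_j\Psi(T_j)+\sum_ic_i\,\psi\bigl(\rho(F_i(T))\bigr).
\end{equation}
Each $F_i(T)$ has depth at most $L-1$.

\emph{The linear part.} If $s_j$ occurs inside some $\rho$, then $T_j$ has depth at most $L-1$, and $\Psi(T_j)=0$. If it does not, then $\lambda_j=0$, because $\alpha-\beta$ vanishes on a set with non-empty interior. So the first sum in \eqref{eq:diff} is zero.

\emph{Nodes that depend only on deep variables.} Let $z$ be the tuple of deep variables and $w$ the tuple of the others, so that $B=B_w\times B_z$. As functions,
\[
F_i=a_i\cdot w+g_i(z),
\]
with $a_i$ a vector over $R$ and $g_i$ piecewise linear. The at most $k$ terms substituted for $z$ have depth at most $L-2$. By Lemma~\ref{lem:vanish}(b), the indices with $a_i=0$ contribute nothing to \eqref{eq:diff}.

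\emph{The remaining nodes.} Let $I=\{i:a_i\ne0\}$, which we may assume non-empty, and put $S=\sum_{i\in I}c_i\rho(F_i)$. On $B$, the identity $\alpha=\beta$ shows that $S$ is a linear function of $w$ plus a function of $z$. Choose $w_0$ in the interior of $B_w$ with $a_i\cdot w_0\ne0$ for all $i\in I$. Let $I_+=\{i\in I:a_i\cdot w_0>0\}$, and define
\[
\Xi=\sum_{i\in I}c_i\rho(F_i)^N-\sum_{i\in I_+}c_iF_i^N.
\]
We claim that all pieces of $\Xi$ on $B$ are divisible by $p$.

Subdivide $B_z$ into full-dimensional rational cones $\sigma$ on which all $g_i$ are linear. The hyperplanes $F_i=0$, $i\in I$, cut the convex cone $B_w\times\sigma$ into chambers. On the chamber containing $(\lambda w_0,z)$, for $z$ interior to $\sigma$ and $\lambda$ large, the piece of $\Xi$ is zero. It therefore suffices to compare adjacent chambers.

Let their common facet lie in $H=0$, where $H$ is a primitive integer linear form. The $F_i$ that vanish on this hyperplane have the form $\mu_iH$ with $\mu_i\in R\setminus\{0\}$. On passing from $H<0$ to $H>0$, the pieces of $S$ and $\Xi$ change by
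\[
\Bigl(\sum c_i|\mu_i|\Bigr)H\qquad\text{and}\qquad\Bigl(\sum c_i\operatorname{sgn}(\mu_i)\,\mu_i^N\Bigr)H^N,
\]
respectively, with both sums taken over these indices. The form $H$ involves $w$, whereas the $w$-gradient of $S$ is constant on $B$. So the first coefficient is zero. By \eqref{eq:fermat}, the second is congruent to the first. This proves the claim.

Since $T(\R^m)\subseteq B$, there is a complete rational fan on each of whose maximal cones $T$ is linear and takes values in one closed chamber. Hence $\Xi\circ T\equiv0$. Integrating gives
\[
\sum_{i\in I}c_i\,\psi\bigl(\rho(F_i(T))\bigr)=\sum_{i\in I_+}c_i\,\psi\bigl(F_i(T)\bigr),
\]
and the right-hand side vanishes by Lemma~\ref{lem:vanish}(a).
\end{proof}

\section{Separating equivalent networks}\label{sec:separation}

We begin with a small instance of the computation.

\begin{exmp}\label{ex:small}
For $L=k=p=2$, the smaller values $N=6$ and $m=3$ already work. Indeed, $\rk g^6\le2$ in both cases of Lemma~\ref{lem:vanish}, and \eqref{eq:fermat} holds. These are the only properties of $N$ and $m$ used in Proposition~\ref{prop:inv}.

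Consider \eqref{eq:small} in the variables $x_1,x_2,y$. Each node on the right omits a variable, so the right-hand side has $\Psi=0$ by (I2). On the left, $y\,\rho(\kappa_1+\kappa_2)^6=\rho(y)(\kappa_1+\kappa_2)^6$. Using $\int\rho(x)^r=x^{r-1}$ and (I1)--(I3), we find, modulo $2$,
\[
y\,\psi\bigl(\rho(\kappa_1+\kappa_2)\bigr)=\int\rho(y)\bigl(\kappa_1^2\kappa_2^4+\kappa_1^4\kappa_2^2\bigr)=y\sum_{j=1}^2\bigl((x_j+y)^3-x_j^3\bigr).
\]
The left-hand side of \eqref{eq:small} thus has $\Psi=y(x_1+x_2)(x_1+x_2+y)\ne0$.
\end{exmp}

\subsection{Trees that attain the rank bound}

Let $\Theta(1,e)$ be a single vertex. For $\ell\ge2$, let $\Theta(\ell,e)$ consist of a root to which $p-1$ copies of $\Theta(\ell-1,i)$ are attached for each $0\le i<e$. By \eqref{eq:D}, this tree has $D_\ell(e)$ vertices. It has at most $\ell$ levels, and each vertex has at most $(p-1)e$ children.

For $e\ge\ell$ we mark a leaf at distance $\ell-1$ from the root. For $\ell=1$ it is the only vertex, and otherwise it is the marked leaf of one attached copy of $\Theta(\ell-1,e-1)$. Let $\partial_*$ denote the partial derivative in the variable of this leaf. Let $J_{\ell,e}$ be the reduction modulo $p$ of $\int u^{p^e}$, where $u$ is the tree function of $\Theta(\ell,e)$ and the integral is over the variables of the tree.

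\begin{lem}\label{lem:tree}
For all $\ell\ge1$ and $e\ge0$, $J_{\ell,e}\ne0$. If $e\ge\ell$, then $\partial_*J_{\ell,e}\ne0$.
\end{lem}

\begin{proof}
For $\ell=1$ we have $J_{1,e}=x^{p^e-1}$, whose derivative for $e\ge1$ is $-x^{p^e-2}$.

Let $\ell\ge2$, and let $x$ be the root variable. By (I4),
\[
J_{\ell,e}\equiv\int'\prod_{i=0}^{e-1}\Bigl(x^{p^i}+\sum_vu_v^{p^i}\Bigr)^{p-1},
\]
where $v$ runs over the children of the root. There are $(p-1)e$ factors and equally many children. By (I2), a term of the expansion integrates to zero unless every child appears in it. The surviving terms thus correspond to bijections between children and factors. A bijection that gives $v$ the exponent $p^{i(v)}$ contributes $\prod_v\int u_v^{p^{i(v)}}$.

This product is homogeneous in the variables of the subtree at each $v$, of degree $p^{i(v)}$ minus the size of that subtree. Different functions $v\mapsto i(v)$ therefore contribute in different multidegrees. Consider the function for which the subtree at $v$ is the copy of $\Theta(\ell-1,i(v))$ attached in the definition. The corresponding component of $J_{\ell,e}$ is
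\[
\bigl((p-1)!\bigr)^e\prod_vJ_{\ell-1,i(v)}.
\]
It is nonzero by induction. If $e\ge\ell$, its derivative $\partial_*$ is also nonzero by induction, and it cannot cancel against the derivatives of components of other multidegrees.
\end{proof}

\subsection{Evaluating the invariant}

\begin{prop}\label{prop:sep}
Suppose that $5kL(p-1)\le b$, and let $\gN_A$ and $\gN_{A'}$ be distinct networks from Section~\ref{sec:networks}. There is an integer linear map $\iota:\R^m\to\R^n$ such that
\[
\Psi(\gN_A^o\circ\iota)\ne0\qquad\text{and}\qquad\Psi(\gN_{A'}^o\circ\iota)=0.
\]
\end{prop}

\begin{proof}
The sets $A$ and $A'$ are distinct, have $b$ elements each, and both contain $1$. Hence $A$ meets both $A'$ and its complement. By \eqref{eq:d}, $2\le d\le b$, so some $d$-element subset of $A$ does the same. Renumber the blocks so that this subset is $\{1,\dots,d\}$.

For $j\le d$, embed $\Theta(L-1,e_j)$ as a subtree of block $j$, sending root to root and the marked leaf to $*_j$. This is possible because $e_j\ge L-1$ and $(p-1)e_j\le b$. The variables $x_v$ of the embedded trees, together with $y$, are $m$ in number. Define $\iota$ by $\xi_0=0$, $\eta=-y$, $\xi_v=x_v$ on the embedded trees, and $\xi_v=0$ elsewhere. From now on all functions are restricted along $\iota$. For $j\le d$, $u_j$ is the tree function of $\Theta(L-1,e_j)$. For $j>d$, $\kappa_j=\rho(y)$.

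At $o$, the arguments of the four nodes in \eqref{eq:net} are $\frac12$, $0$, $0$, and $-\frac12$. Localization turns the first node into a linear term and erases the last. It leaves the functions $K_A$ and $K_{A^c}$ unchanged, as these are positively homogeneous and depend only on differences of inputs. Thus
\[
\Psi(\gN_A^o\circ\iota)=\psi\bigl(\rho(K_A)\bigr)+\psi\bigl(\rho(K_{A^c})\bigr),
\]
and likewise for $A'$. Each of $A^c$, $A'$, and $(A')^c$ omits one of the first $d$ blocks, so the corresponding moment vanishes by (I2). It remains to show that $\psi(\rho(K_A))\ne0$.

Since $K_A$ is nonnegative for $y\ge0$ and nonpositive for $y\le0$,
\[
y\,\rho(K_A)^N=\rho(y)K_A^N\equiv\rho(y)\prod_{i=1}^d\Bigl((b-d)\rho(y)^{p^{e_i}}+\sum_{j=1}^d\bigl(\tilde u_j^{p^{e_i}}-u_j^{p^{e_i}}\bigr)\Bigr).
\]
There are $d$ factors and $d$ blocks. By (I2), only the terms that use each block once survive integration. Let $P_{j,e}=\int u_j^{p^e}$, integrated over the variables of the $j$-th embedded tree. Let $\tilde P_{j,e}$ be the same polynomial with $x_{*_j}$ replaced by $x_{*_j}+y$. Making this replacement in any set of blocks is a unimodular change of variables. By (I1)--(I3) and $\int\rho(y)=1$,
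\[
y\,\psi\bigl(\rho(K_A)\bigr)\equiv\sum_\theta\prod_{j=1}^d\bigl(\tilde P_{j,e_{\theta(j)}}-P_{j,e_{\theta(j)}}\bigr),
\]
where $\theta$ runs over the permutations of $\{1,\dots,d\}$.

The coefficient of $y^d$ on the right is $\sum_\theta\prod_j\partial_*P_{j,e_{\theta(j)}}$. As in Lemma~\ref{lem:tree}, different sequences $(e_{\theta(j)})_j$ contribute in different multidegrees. The permutations with $e_{\theta(j)}=e_j$ for all $j$ contribute
\[
\bigl((p-1)!\bigr)^{E-L+1}\prod_{j=1}^d\partial_*J_{L-1,e_j},
\]
which is nonzero by Lemma~\ref{lem:tree}.
\end{proof}

This completes the proof of Theorem~\ref{thm:lower}.

\begin{rem}[The order is linear in $b$]
For each vertex on a marked path, treat the sum of its variable and its children off the path as a new variable. The increments $\kappa_j$ keep their common sign for all real values of these variables. So \eqref{eq:split} is an instance of a symmetry in $2b(L-1)+1$ variables. For $b\ge5L$, the least order that connects two of our networks over $\Z$ in depth $L$ therefore lies between $b/(5L)$ and $2bL$.
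\end{rem}

\begin{rem}[Clipping the output does not help]
The proof uses the depth bound only for the localized terms. Under the hypotheses of Theorem~\ref{thm:lower}(b), every derivation over $\Z_{(p)}$ of order at most $k$ between two of the networks thus contains a term with $L+1$ nested nodes whose arguments all vanish at $o$. The normal substitution graphs of \cite{ZB} apply the clipping $\rho(t)-\rho(t-1)$ at the output. This does not supply the missing layer, because our function has the value $\frac12$ at $o$.
\end{rem}

\section{Derivation with one extra layer}\label{sec:upper}

Let $R$ again be any subring of $\Q$, and let $L\ge1$. Write $t\approx t'$ if $t$ and $t'$ are connected as in Theorem~\ref{thm:upper}. Write $t\doteq t'$ if they are connected in depth at most $L$ by linear rearrangements and (S1) alone. Both relations are compatible with linear combinations, and $t\doteq t'$ implies $\rho(t)\approx\rho(t')$. Call a term \emph{manifestly nonnegative} if it is a combination, with nonnegative coefficients in $R$, of $1$, $x_i$, $1-x_i$, and terms $\rho(h)$ with $h$ of depth at most $L-1$.

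We distinguish cases according to activation patterns, and enforce each pattern by a penalty, as in the big-$M$ method of integer programming.

\begin{lem}\label{lem:penalty}
Let $G$ be an $R$-term of depth at most $L$ with $G\le0$ on $X$. There are terms $h_1,\dots,h_r$ of depth at most $L-1$ and an integer $M\ge1$ such that, for each $\varepsilon\in\{\pm1\}^r$,
\[
M\sum_{i=1}^r\rho(-\varepsilon_ih_i)-G\doteq Q_\varepsilon
\]
for some manifestly nonnegative term $Q_\varepsilon$.
\end{lem}

\begin{proof}
Let $h_1,\dots,h_{r_0}$ be the distinct arguments of the $\rho$'s in $G$. Given signs $\varepsilon_1,\dots,\varepsilon_{r_0}$ and a subterm $t$ of $G$, define an affine function $t_\varepsilon$ by recursively replacing $\rho(h_i)$ with $h_i$ if $\varepsilon_i=1$, and with $0$ otherwise. Extend the list by the $2^{r_0}$ affine functions $G_\varepsilon$, and call the result $h_1,\dots,h_r$. For $i>r_0$, put $(h_i)_\varepsilon=h_i$.

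Fix $\varepsilon\in\{\pm1\}^r$. Write $t\simeq t'$ if $t-t'\doteq\sum_i\gamma_i\rho(-\varepsilon_ih_i)$ for some $\gamma_i\in R$. By (S1), $\rho(\varepsilon_ih_i)\simeq\varepsilon_ih_i$. Induction on subterms then gives $t\simeq t_\varepsilon$. In particular,
\begin{equation}\label{eq:pattern}
G\simeq G_\varepsilon,\qquad\varepsilon_i(h_i)_\varepsilon\simeq\rho(\varepsilon_ih_i).
\end{equation}

On the polytope $\{x\in X:\varepsilon_i(h_i)_\varepsilon(x)\ge0\text{ for all }i\}$, every subterm $t$ agrees with $t_\varepsilon$, again by induction. So $G_\varepsilon\le0$ there. By the affine Farkas lemma \cite[Ch.~7]{Schrijver}, $-G_\varepsilon$ is a nonnegative rational combination of $1$, $x_i$, $1-x_i$, and the $\varepsilon_i(h_i)_\varepsilon$. This also holds if the polytope is empty, since then $-1$, and hence every rational affine function, is such a combination. Clearing denominators and using \eqref{eq:pattern}, we obtain $-qG_\varepsilon\simeq Q$ for an integer $q\ge1$ and a manifestly nonnegative term $Q$.

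We cannot divide by $q$ in $R$, and this is why the list was extended. We have $G_\varepsilon=h_j$ for some $j>r_0$. If $\varepsilon_j=-1$, then $-G\simeq\rho(-h_j)$. If $\varepsilon_j=1$, then
\[
-G\simeq-qG_\varepsilon+(q-1)h_j\simeq Q+(q-1)\rho(h_j).
\]
In both cases, $-G\doteq Q'+\sum_i\gamma_i\rho(-\varepsilon_ih_i)$ with $Q'$ manifestly nonnegative. It suffices to take $M$ at least as large as all the $|\gamma_i|$, over all $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show that $\rho(G)\approx0$ for $G$ as in Lemma~\ref{lem:penalty}. Let $s$ have depth at most $L$, and let $z$ have depth at most $L-1$. Apply (S3) with $s-i\rho(z)-j\rho(-z)$ in place of $s$, and sum over $0\le i,j<M$. The sum telescopes to
\[
\rho(s)\approx\rho\bigl(s-M\rho(z)\bigr)+\rho\bigl(s-M\rho(-z)\bigr)-\rho\bigl(s-M\rho(z)-M\rho(-z)\bigr).
\]
Starting from $\rho(G)$, use this relation on every summand for $z=h_1,\dots,h_r$ in turn. The result is a signed sum of terms
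\[
\rho\Bigl(G-M\sum_i\rho(-\varepsilon_ih_i)-Q\Bigr),
\]
each with its own sign vector $\varepsilon$ and manifestly nonnegative $Q$. By Lemma~\ref{lem:penalty}, such a term is $\approx\rho(-(Q_\varepsilon+Q))$, which is $\approx0$ by (S2). All terms involved have depth at most $L+1$.

Now let $t$ and $t'$ have depth at most $L$ and agree on $X$. Both $G=t-t'$ and $-G$ are nonpositive on $X$. By (S1), $G\approx\rho(G)-\rho(-G)\approx0$, and hence $t\approx t'+G\approx t'$.
\end{proof}

\section{Concluding remarks}

For integer networks with at least two hidden layers, a calculus with finitely many axioms, such as that of \cite{ZB}, must in general pass through expressions deeper than the networks it compares. Theorem~\ref{thm:upper} shows that the excess can be limited to one layer, although the derivations it produces can be very long.

Theorem~\ref{thm:lower} does not exclude depth-preserving derivations with unrestricted rational or real weights. For rational weights it bounds their precision from below. A derivation of order at most $k$ and depth at most $L$ between two of our networks must contain, for every prime $p\le1+b/(5kL)$, a coefficient with denominator divisible by $p$, although its endpoints use only $-1$, $0$, and $1$.

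Finally, our lower bound concerns the number of deep variables of a symmetry. It does not bound the number of layers the symmetry must span. We do not know whether, for $L\ge3$, the symmetries with two hidden layers and unbounded order connect all equivalent integer networks within depth $L$.

\begin{thebibliography}{99}
\bibitem{VB} V.~Vla\v{c}i\'c and H.~B\"olcskei, ``Affine symmetries and neural network identifiability,'' \emph{Advances in Mathematics}, vol.~376, 2021.
\bibitem{PTS} H.~Petzka, M.~Trimmel, and C.~Sminchisescu, ``Notes on the symmetries of 2-layer ReLU-networks,'' in \emph{Proc. Northern Lights Deep Learning Workshop}, 2020.
\bibitem{Ram} P.~Ramakrishnan, ``A complete symmetry classification of shallow ReLU networks,'' arXiv:2604.14037, 2026.
\bibitem{GLR} J.~E.~Grigsby, K.~Lindsey, and D.~Rolnick, ``Hidden symmetries of ReLU networks,'' in \emph{Proc. ICML}, 2023.
\bibitem{GGM} J.~M.~Gegenfurtner, M.~Grillo, and G.~Mont\'ufar, ``The symmetries of three-layer ReLU networks,'' arXiv:2605.18319, 2026.
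\bibitem{ZB} Y.~Zhang and H.~B\"olcskei, ``Complete identification of deep ReLU networks through \Luka{} logic,'' arXiv:2602.00266, 2026.
\bibitem{HHL} C.~Haase, C.~Hertrich, and G.~Loho, ``Lower bounds on the depth of integral ReLU neural networks via lattice polytopes,'' in \emph{Proc. ICLR}, 2023.
\bibitem{AHM} G.~Averkov, C.~Hojny, and M.~Merkert, ``On the expressiveness of rational ReLU neural networks with bounded depth,'' in \emph{Proc. ICLR}, 2025.
\bibitem{Cheng} P.~Cheng, ``Integral multipliers and arithmetic obstructions for two-hidden-layer ReLU maxima,'' arXiv:2611.27018, 2026.
\bibitem{BHRSY} F.~Brunck, C.~Hertrich, K.~Rue{\ss}, J.~Stade, and A.~Yehudayoff, ``Two ReLU layers is all you need,'' arXiv:2610.28587, 2026.
\bibitem{Zim} J.~P.~Zimmermann, ``Two hidden layers suffice: The caterpillar net,'' arXiv:2610.26795, 2026.
\bibitem{Brion} M.~Brion, ``Piecewise polynomial functions, convex polytopes and enumerative geometry,'' in \emph{Parameter Spaces}, Banach Center Publications, vol.~36, 1996, pp.~25--44.
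\bibitem{KP} E.~Katz and S.~Payne, ``Piecewise polynomials, Minkowski weights, and localization on toric varieties,'' \emph{Algebra \& Number Theory}, vol.~2, pp.~135--155, 2008; arXiv:math/0703672.
\bibitem{Schrijver} A.~Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\end{thebibliography}

\end{document}
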